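# From DLL Search Trees to Tree-like Q-Resolution: The Exact Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In propositional logic, the tree searched by the Davis-Logemann-Loveland procedure (*DLL*) on an unsatisfiable formula is essentially a tree-like resolution refutation. Giunchiglia, Narizzano, and Tacchella (2006) extended this correspondence to Quantified Boolean Formulas (QBFs). Their construction makes extra inferences whenever a resolution is blocked by a universal variable, and it comes with no bound on the size of the result.

In this paper we determine the best possible bound. Suppose that the part of the search tree refuting a QBF has $n_i$ splits and unit assignments in the $i$-th of its $d$ existential blocks. We show that there is a tree-like Q-resolution refutation with at most $\prod_i(n_i+1)$ leaves, and that for all positive $n_1,\ldots,n_d$ some QBF requires exactly this many. These QBFs are decided by unit propagation alone. Hence *DLL* for QBFs, with neither learning nor splitting, can be exponentially stronger than tree-like Q-resolution. The same lower bound holds for tree-like cutting planes with universal reduction and for universal expansion. Finally, we show that the extra inferences can be essential for learning. On some QBFs they lead to a refutation in three conflicts under every branching heuristic, while standard long-distance learning, with splits in prefix order, needs exponential time under every heuristic.

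## 1. Introduction

Lower bounds for *DLL* are usually proved through resolution. A search tree with $N$ splits and unit assignments gives a tree-like refutation with at most $N+1$ leaves, so formulas that are hard for tree-like resolution are hard for *DLL*. For QBFs, the corresponding procedure is *Q-DLL* (Cadoli, Giovanardi, & Schaerf, 1998) and the corresponding calculus is Q-resolution (Kleine Büning, Karpinski, & Flögel, 1995).

Giunchiglia, Narizzano, and Tacchella (2006, Theorem 10) proved that a run of *Q-DLL* on a false QBF yields a Q-resolution refutation. The difficulty is that unit literals may be assigned out of prefix order, so that two clauses to be resolved may clash on a universal variable. Their procedure *Rec-C-Resolve* removes the clash by further resolutions with input clauses. The refutation is still tree-like, but it can be larger than the search tree. Van Gelder (2012) showed that this way of deriving a clause can take exponential time. His example concerns one procedure, and one may still hope that a better construction always finds a small tree.

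In this paper we show that no such construction exists, and we compute the exact worst case. With $n_i$ and $d$ as in the abstract, and $N=\sum_i n_i$, our results are the following.

1. The propositional bound $1+\sum_i n_i$ becomes $\prod_i(1+n_i)$, and this is exactly optimal for all positive $n_i$ (Theorems 1 and 2). In particular, $N$ unit assignments can require $2^N$ leaves. The lower bound holds even if arbitrary propositional inferences are allowed, as long as each line is monotone or antitone in each universal variable. It also holds for the number of clauses needed from the universal expansion.

2. For fixed $d$, the worst-case size of tree-like Q-resolution is $\Theta(N^d)$, already for linear-size formulas with three literals per clause and one variable per universal block (Theorem 3).

3. Limited reuse of clauses does not help much. On the formulas with the bound $2^N$, a Q-resolution refutation that reuses $r$ derived clauses still has at least $2^{N-r}-1$ steps (Theorem 4).

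4. Long-distance learning (Zhang & Malik, 2002) avoids the extra inferences by keeping the clashing literals. When splits follow the prefix and conflicts are analyzed in reverse order of assignment, it can be exponentially worse than learning with *Rec-C-Resolve*, regardless of heuristics and restarts (Theorem 5).

Section 2 fixes the terminology. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 deals with learning. Related work is discussed with the conclusions, and one case analysis is deferred to the appendix.

## 2. Quantified Boolean Logic and *Q-DLL*

We consider QBFs of the form
$$\varphi=\forall Y_0\,\exists X_1\,\forall Y_1\,\exists X_2\cdots\forall Y_{d-1}\,\exists X_d\;\Phi ,$$
where the *blocks* $X_i,Y_i$ are disjoint sets of variables, $Y_0$ may be empty, and the *matrix* $\Phi$ is a set of non-tautological clauses. The words *left* and *right* refer to the order of the blocks. For a clause $C$, $min(C)$ is obtained by deleting each universal literal that has no existential literal of $C$ to its right. A clause is *minimal* if $C=min(C)$. Input clauses are assumed minimal unless stated otherwise.

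Let $l$ be existential, with $l\in C_1$ and $\bar l\in C_2$. If the two clauses clash on no other variable, their *resolvent* is $min((C_1\cup C_2)\setminus\{l,\bar l\})$, and the variable of $l$ is the *pivot*. If they also clash on a universal variable, the resolution is *blocked*. A *Q-resolution refutation* derives the empty clause from $\Phi$ by this rule. It is *tree-like* if each occurrence of a derived clause is used at most once. It then has one more leaf than it has steps.

For a sequence of literals $\mu$, we write $\varphi_\mu$ for the result of making these literals true, deleting satisfied clauses and false literals. In $\varphi_\mu$,

- a clause is *contradictory* if it has no existential literal;
- an existential literal $l$ is *unit* if some clause consists of $l$ and of universal literals to its right, and the original form of that clause is the *reason* for $l$;
- $l$ is *monotone* if it is existential and $\bar l$ does not occur, or it is universal and $l$ does not occur.

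At a node $\mu$, *Q-DLL* returns FALSE if there is a contradictory clause, and TRUE if the matrix is empty. Otherwise it assigns a unit literal or, failing that, a monotone one. If there is neither, it *splits* on a variable that has no unassigned variable of the other quantifier to its left. Our results remain true if the monotone rule is restricted or omitted.

Three consequences of these definitions will be used.

- **(F1)** If a universal variable is unassigned in $\mu$, no existential variable to its right has been split in $\mu$.
- **(F2)** Let $R$ be the reason for $l$. No literal of $R$ was true before $l$ was assigned. The other existential literals of $R$, and its universal literals to the left of $l$, were already false.
- **(F3)** The false existential literals of a reason or of a contradictory clause were falsified by unit assignments or splits. Indeed, a monotone existential literal falsifies nothing in a clause that is not yet satisfied.

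For a false QBF, the *minimal false subtree* of a run consists of the nodes that return FALSE and whose ancestors all do so. The *profile* of the run is $(n_1,\ldots,n_d)$, where $n_i$ counts the nodes of this subtree at which a variable of $X_i$ is selected as unit or for a split.

Finally, *Rec-C-Resolve* handles a blocked resolution between a working clause $W$ and another clause as follows. It repeatedly removes a rightmost existential literal $\bar l$ of $W$, by resolving with the reason for $l$. Once the original resolution is no longer blocked, it performs it.

## 3. An Upper Bound for Tree-like Refutations

In this section we first illustrate the cost of blocked resolutions, and then we bound it for arbitrary runs. Consider the QBF
$$\exists x_1\forall y_1\exists x_2\forall y_2\exists x_3\,\{\{x_3\},\{x_2,y_2,\bar x_3\},\{x_1,y_1,\bar x_2,\bar y_2,\bar x_3\},\{\bar x_1,\bar y_1,\bar x_2,\bar y_2,\bar x_3\}\}.\tag{1}$$
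After the unit assignments $x_3;x_2;x_1$, the last clause is contradictory. Its resolution with the reason for $x_1$ is blocked by $y_1$. Table 1 shows the resulting refutation, which has eight leaves.

| Step | Pivot | Working clause |
|---|---|---|
| 1 | $x_3$ | $\{\bar x_1,\bar y_1,\bar x_2\}$ |
| 2 | $x_2$ | $\{\bar x_1,\bar y_1,y_2,\bar x_3\}$ |
| 3 | $x_3$ | $\{\bar x_1\}$ |
| 4 | $x_1$ | $\{y_1,\bar x_2,\bar y_2,\bar x_3\}$ |
| 5 | $x_3$ | $\{y_1,\bar x_2\}$ |
| 6 | $x_2$ | $\{y_1,y_2,\bar x_3\}$ |
| 7 | $x_3$ | $\{\}$ |

Table 1: A refutation of (1). Each step uses the reason for the pivot.

Fix a run on a false QBF, with profile $(n_1,\ldots,n_d)$, and put
$$P_i=\prod_{j>i}(n_j+1)\qquad(0\le i\le d).$$
We use the construction of Giunchiglia et al. (2006), with a fixed rule for breaking ties and a simpler stopping condition. The invariant in the next proof is adapted from their appendix. What we add is the count.

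Let $\mu$ be a node of the minimal false subtree. A minimal, non-tautological clause is *$\mu$-admissible* if

- (a) each of its existential literals is falsified by a unit assignment or split in $\mu$; and
- (b) none of its universal literals is true in $\mu$.

**Lemma 1** *Let $W$ be $\mu$-admissible, and suppose that $Y_k$ has a variable unassigned in $\mu$. At most $P_k-1$ successive resolutions with input clauses turn $W$ into a $\mu$-admissible clause with no variable in $Y_k$ or to its right. All the pivots are to the right of $Y_k$.*

**Proof.** While $W$ has an existential literal to the right of $Y_k$, consider the rightmost block that meets $W$. Choose the literal $\bar l$ of $W$ in that block that was falsified last. By (a) and (F1), $l$ was assigned as unit. Resolve $W$ with the reason $R$ for $l$.

Condition (a) is preserved by (F2) and (F3). In place of (b) we maintain the following.

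> (b′) Every universal literal $u\in W$ that is true in $\mu$ is to the right of $Y_k$. It was assigned after all the existential literals of $W$ to its right were falsified.

The step is not blocked. For suppose that $u\in W$ and $\bar u\in R$ are universal. By minimality, $u$ is to the left of $l$. By (F2), $u$ became true before $l$, contrary to (b′). There is no second existential clash either, since all the other existential literals are false.

Now let $u$ be a true universal literal of the resolvent. There are two cases.

1. If $u\in W$, then $u$ is to the left of $l$ and was assigned after $l$. The existential literals introduced by $R$ were falsified before $l$, so (b′) still holds for $u$.
2. If $u\in R\setminus W$, then by (F2) $u$ is to the right of $l$ and was assigned after $l$. All existential literals to its right come from $R$, so (b′) holds again.

When the process stops, minimality leaves no literal in $Y_k$ or to its right. Thus (b′) implies (b).

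To count the steps, we show by downward induction on $j$ that a stretch of consecutive steps with pivots in $X_j\cup\dots\cup X_d$ has length at most $P_{j-1}-1$. This is clear for $j=d+1$. After a step on a literal $l$ of $X_j$, all literals of the working clause in $X_j\cup\dots\cup X_d$ were falsified before $l$. This remains so for the rest of the stretch. Hence the pivots from $X_j$ are distinct, and there are at most $n_j$ of them. They separate at most $n_j+1$ stretches with pivots further right. The length is therefore at most
$$n_j+(n_j+1)(P_j-1)=P_{j-1}-1 .$$
Taking $j=k+1$ proves the lemma. □

**Theorem 1** *If a run of Q-DLL on a false QBF has profile $(n_1,\ldots,n_d)$, then the QBF has a tree-like Q-resolution refutation with at most $\prod_{i=1}^d(n_i+1)$ leaves.*

**Proof.** We derive a $\mu$-admissible clause for each node $\mu$ of the minimal false subtree, starting from the leaves. At a leaf we take an input clause that has become contradictory. At a node that assigns a universal or monotone literal, we keep the clause of its only child in the subtree.

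Suppose that $\mu$ assigns a literal $l$ of $X_i$ as unit or by a split. Let $W_1$ be the clause of $\mu;l$. Let $W_2$ be the reason for $l$ in the first case, and the clause of $\mu;\bar l$ in the second. If $\bar l\notin W_1$, we keep $W_1$. Otherwise, if $l\notin W_2$, we keep $W_2$. In the remaining case we resolve the two clauses.

Neither clause has a true universal literal, so every blocking variable is unassigned. By (F1) or (F2), it is to the right of $l$. If there is such a variable, let $k\ge i$ be least such that $Y_k$ has an unassigned variable, and apply Lemma 1 to $W_1$ at $\mu;l$. The new clause still contains $\bar l$, has no true universal literal, and has no unassigned universal literal to the right of $l$. It can thus be resolved with $W_2$, and the resolvent is $\mu$-admissible. This node costs at most $P_i$ steps.

At the root, the only admissible clause is the empty one. No derived clause is used twice, and the number of steps is at most
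$$\sum_i n_iP_i=\sum_i(P_{i-1}-P_i)=P_0-1 .\qquad\square$$

## 4. Matching Lower Bounds

We first introduce three measures of refutation size and prove a lemma that removes one quantifier alternation (Subsection 4.1). We then apply it to obtain the exact bound (Subsection 4.2), a bound for short clauses (Subsection 4.3), and a bound for refutations that reuse clauses (Subsection 4.4).

### 4.1 Tree Refutations and Expansions

In this subsection input clauses need not be minimal. A *tree refutation* of $\varphi$ is a finite tree labeled with Boolean functions, with FALSE at the root. Each node is

- an *axiom*, that is, a leaf labeled with an input clause;
- an *inference*, whose label is entailed by the labels of its zero or more children; or
- a *reduction*, with one child labeled $L$ and its own label $L_\gamma$. Here $\gamma$ assigns only universal variables lying to the right of every existential variable on which $L$ depends.

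The *size* is the number of axiom nodes. Only false QBFs have tree refutations, since a winning existential strategy makes every label true on every play. For a reduction, this holds because changing the variables of $\gamma$ does not affect the existential variables on which $L$ depends.

A tree refutation is *unate* if each label is nondecreasing or nonincreasing in each universal variable. It is *clausal* if each label is a clause or TRUE. Let $un(\varphi)$ and $cl(\varphi)$ be the respective minimum sizes, so that $un(\varphi)\le cl(\varphi)$. Tree-like Q-resolution is clausal, even when universal pivots are allowed. Tree-like cutting planes with universal reduction is unate.

The *universal expansion* of $\varphi$ is formed as follows. For each total assignment $\gamma$ to the universal variables, take the clauses not satisfied by $\gamma$ and delete their universal literals. Replace each existential variable $x$ by a copy $x^\sigma$, where $\sigma$ is the part of $\gamma$ to the left of $x$. The resulting set of clauses is unsatisfiable exactly when $\varphi$ is false. Let $ex(\varphi)$ be the least number of clauses in an unsatisfiable subset. This is a lower bound for the calculus $\forall$Exp+Res of Janota and Marques-Silva (2015), whether tree-like or not.

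None of the three measures increases when existential variables are assigned. For $un$ and $cl$, substitute the values in all labels and turn satisfied axioms into childless inferences. For $ex$, substitute them in all copies.

**Lemma 2** *Let the prefix of $\varphi$ begin with $\exists X\forall Y$, where $Y\neq\emptyset$. Let $\alpha_1,\ldots,\alpha_m$ and $\beta_1,\ldots,\beta_m$ be total assignments to $X$ and $Y$ respectively, such that $\varphi_{\alpha_j;\beta}$ is true for every $\beta\ne\beta_j$. Put $\varphi_j=\varphi_{\alpha_j;\beta_j}$, and let $q$ be the number of distinct $\beta_j$. Then:*

1. *$un(\varphi)\ge q\cdot\min_j un(\varphi_j)$.*
2. *If $\beta_j\neq\beta_{j+1}$ for all $j<m$, and each variable changes value at most once along $\alpha_1,\ldots,\alpha_m$, then $cl(\varphi)\ge(\lfloor m/2\rfloor+1)\cdot\min_j cl(\varphi_j)$.*
3. *If the clauses of $\varphi$ are minimal, then $ex(\varphi)\ge q\cdot\min_j ex(\varphi_j)$.*

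**Proof.** Consider a unate refutation. If a reduction from $L$ assigns a variable of $Y$, then $L$ depends only on $X$ and on universal variables. Let $\gamma$ give every universal variable its least favorable value for $L$. Then $L_\gamma$ entails the old label, so we can replace the step by a reduction with $\gamma$ followed by an inference. Do this for all such steps, and add a reduction with an arbitrary total $\gamma$ above the root. The size is unchanged, and a clausal refutation stays clausal.

Call these new reductions *cut nodes*. Their labels depend only on $X$, and no other reduction assigns a variable of $Y$. For a cut node $r$,

- $\beta(r)$ is the restriction of its assignment $\gamma$ to $Y$;
- $J(r)$ is the set of $j$ such that $\alpha_j$ falsifies its label;
- its *successors* are the first cut nodes on the paths descending from $r$;
- its *region* consists of its proper descendants that lie in no successor's subtree.

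Different regions are disjoint. We say that $r$ *serves* $j$ if $j\in J(r)$ and $j\notin J(r')$ for every successor $r'$.

Suppose that $r$ serves $j$. Substitute $\alpha_j$ and $\beta(r)$ in $r$ and in its region. The successors now have label TRUE, and we make them childless inferences. This gives a refutation of $\varphi_{\alpha_j;\beta(r)}$. Therefore $\beta(r)=\beta_j$, and the region contains at least $un(\varphi_j)$ axioms, or $cl(\varphi_j)$ in the clausal case.

*Item 1.* Every $j$ is served by some node: start at the root and move to a successor $r'$ with $j\in J(r')$ for as long as possible. Indices with different $\beta_j$ are served by different nodes. Hence there are at least $q$ serving nodes.

*Item 2.* Each literal on $X$ is false on an interval of indices. Since the labels are clauses or TRUE, each $J(r)$ is an interval, possibly empty. We prove by induction that, for every nonempty interval $I\subseteq J(r)$, the subtree of $r$ has at least $(|I|+1)/2$ serving nodes.

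Let $S$ be the set of indices in $I$ served by $r$. No two of them are consecutive, so $I\setminus S$ has at least $|S|-1$ maximal intervals. For the successors $r'$, the intervals $J(r')\cap I$ avoid $S$ and cover $I\setminus S$. Going greedily from left to right, we can partition $I\setminus S$ into $t$ nonempty intervals, each contained in $J(r')$ for a different successor. By induction, the subtrees of these successors contain at least
$$(|I|-|S|+t)/2$$
serving nodes. If $S=\emptyset$, then $t\ge1$ and the claim follows. Otherwise $t\ge|S|-1$ and $r$ is itself a serving node, so the claim follows again. At the root we obtain $\lceil(m+1)/2\rceil=\lfloor m/2\rfloor+1$ serving nodes.

*Item 3.* Let $E$ be an unsatisfiable subset of the expansion. Let $E_\beta$ consist of its clauses that contain a copy whose superscript extends $\beta$. These sets are disjoint and share only variables of $X$. By minimality, the remaining clauses of $E$ are input clauses over $X$. They are satisfied by every $\alpha_j$, since $\varphi_{\alpha_j;\beta}$ is true for some $\beta$.

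After substituting $\alpha_j$, the sets $E_\beta$ have disjoint variables. Up to renaming, each is a subset of the expansion of $\varphi_{\alpha_j;\beta}$. Those with $\beta\ne\beta_j$ are satisfiable, so the one with $\beta=\beta_j$ is not. Hence $|E_{\beta_j}|\ge ex(\varphi_j)$ for all $j$. □

The next lemma will show that our formulas are easy for *Q-DLL*, whatever the order of propagation.

**Lemma 3** *Let $l_1,\ldots,l_t$ be existential literals and $R_1,\ldots,R_{t+1}$ be clauses. For $s\le t$, suppose that $R_s$ consists of $l_s$, some of $\bar l_1,\ldots,\bar l_{s-1}$, and universal literals to the right of $l_s$. Suppose also that the existential literals of $R_{t+1}$ are among $\bar l_1,\ldots,\bar l_t$. If $\mu$ assigns no universal variable of these clauses, then one of them is unit or contradictory under $\mu$.*

**Proof.** Take $R_s$ for the least $s$ such that $l_s$ is not true, or $R_{t+1}$ if there is no such $s$. □

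### 4.2 The Exact Bound

Let $n_1,\ldots,n_d\ge0$ and $X_i=\{x_{i,1},\ldots,x_{i,n_i}\}$. For $1\le i<d$, choose a nonempty block $Y_i$ and distinct clauses $U_{i,0},\ldots,U_{i,n_i}$, each consisting of one literal for every variable of $Y_i$. For positive $n_i$, it suffices to take $\lceil\log_2(n_i+1)\rceil$ variables. Put $Y_0=\emptyset$ and $U_{d,j}=\emptyset$. Define
$$B_{i,j}=\{\bar x_{i,1},\ldots,\bar x_{i,j},x_{i,j+1}\}\cup U_{i,j}\qquad(0\le j\le n_i),$$
omitting $x_{i,j+1}$ when $j=n_i$, and
$$D_i=B_{i,n_i}\cup\dots\cup B_{d,n_d},\qquad D_{d+1}=\emptyset .$$
A *product formula of type $(n_1,\ldots,n_d)$* is a QBF with these blocks and the matrix
$$\{B_{i,j}\cup D_{i+1}:1\le i\le d,\ 0\le j<n_i\}\cup\{D_1\}.\tag{2}$$
It has $1+\sum_i n_i$ clauses, which are minimal if $n_d\geq1$. Formula (1) has type $(1,1,1)$.

**Lemma 4** *A product formula $\varphi$ of type $(n_1,\ldots,n_d)$ satisfies $un(\varphi)\ge\prod_i(n_i+1)$. If all $n_i$ are positive, the same bound holds for $ex(\varphi)$.*

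**Proof.** We use induction on $d$. For $0\le j\le n_1$, let $\alpha_j$ make the first $j$ variables of $X_1$ true and the others false. It falsifies the existential part of $B_{1,j}$ and satisfies every other $B_{1,k}$. If $d=1$, this shows that all $n_1+1$ clauses are needed.

Let $d>1$, and let $\beta_j$ be the unique assignment to $Y_1$ that falsifies $U_{1,j}$. If $\beta\ne\beta_j$, then $\alpha_j;\beta$ satisfies all the clauses $B_{1,k}\cup D_2$, including $D_1$. Each remaining clause has a positive existential literal, so $\varphi_{\alpha_j;\beta}$ is true. On the other hand, $\varphi_{\alpha_j;\beta_j}$ is a product formula of type $(n_2,\ldots,n_d)$. Apply items 1 and 3 of Lemma 2 with $q=n_1+1$. □

**Theorem 2** *Let $\varphi$ be a product formula of type $(n_1,\ldots,n_d)$, with all $n_i$ positive. Every run of Q-DLL refutes $\varphi$ by unit propagation alone and has profile $(n_1,\ldots,n_d)$. A smallest tree-like Q-resolution refutation of $\varphi$ has exactly $\prod_i(n_i+1)$ leaves. Both $un(\varphi)$ and $ex(\varphi)$ are at least this number.*

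**Proof.** List the existential variables block by block, from $X_d$ to $X_1$, and by increasing index within each block. With this order, the clauses (2) satisfy Lemma 3. Every run therefore makes only unit assignments and ends with a contradictory clause. The $i$-th entry of its profile is at most $n_i$. If some entry were smaller, Theorem 1 would contradict Lemma 4. The same two results give the remaining claims. □

### 4.3 Short Clauses and Bounded Alternation

Product formulas have long clauses and large universal blocks. Neither is needed for the order of growth. For $n\ge2$, let $\chi_{d,n}$ have the blocks $Y_i=\{y_i\}$ for $1\le i<d$. For $1\le j\le n$, place $x_{i,j}$ in $X_i$, and for $i<d$ place $s_{i,j}$ in $X_{i+1}$. Write $y_i^j$ for $y_i$ if $j$ is even and for $\bar y_i$ if $j$ is odd. The clauses are
$$\begin{array}{ll}
\{x_{i,j},\,y_i^j,\,\bar s_{i,j}\},\quad\{s_{i,j},\,\bar x_{i,j-1},\,\bar x_{i+1,n}\}&(1\le i<d,\ 1\le j\le n),\\[2pt]
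\{x_{d,j},\,\bar x_{d,j-1}\}&(1\le j\le n),\\[2pt]
\{\bar x_{1,n}\},
\end{array}$$
where the literals $\bar x_{i,0}$ are omitted. There are $(2d-1)n+1$ clauses.

**Theorem 3** *Every run of Q-DLL refutes $\chi_{d,n}$ with at most $(2d-1)n$ unit assignments and no splits. However,*
$$cl(\chi_{d,n})\ge n(\lfloor n/2\rfloor+1)^{d-1}\qquad\text{and}\qquad un(\chi_{d,n}),\ ex(\chi_{d,n})\ge n\,2^{d-1}.$$

**Proof.** Lemma 3 applies to the order that begins with $x_{d,1},\ldots,x_{d,n}$ and continues with $s_{i,1},x_{i,1},\ldots,s_{i,n},x_{i,n}$ for $i=d-1,\ldots,1$.

For the lower bounds we use induction on $d$. If $d=1$, all $n+1$ clauses are needed. Let $d>1$. For $1\le j\le n$, let $\alpha_j$ make $x_{1,k}$ true exactly when $k<j$, and let $\beta_j$ falsify $y_1^j$. After $\alpha_j$, set $s_{1,k}$ true for $k<j$ and false for $k>j$. The clause $\{\bar x_{1,n}\}$ is satisfied, and the clauses with $i=1$ reduce to
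$$\{y_1^j,\bar s_{1,j}\},\qquad\{s_{1,j},\bar x_{2,n}\}.$$
If $y_1^j$ is true, setting all remaining existential variables true satisfies the matrix. If it is false, setting $s_{1,j}$ false leaves a copy of $\chi_{d-1,n}$. Assigning existential variables does not increase our measures, so Lemma 2, with $m=n$ and $q=2$, completes the induction. □

Let $N$ be the sum of the profile. Theorem 1 gives at most $(1+N/d)^d$ leaves, and Theorem 3 shows that $\Omega(N^d)$ leaves can be necessary for each fixed $d$. Thus a lower bound $L$ for tree-like Q-resolution implies the lower bound $d(L^{1/d}-1)$ for *Q-DLL*, and the exponent $1/d$ cannot be improved. Taking $n=2$ instead gives formulas with $4d-1$ clauses of length at most three for which all three measures are at least $2^d$.

### 4.4 Reusing Derived Clauses

A product formula with $N$ existential variables has a Q-resolution refutation with $O(N^2)$ steps: derive the unit clause of each variable in the order of propagation, and reuse it afterwards. This amounts to learning a clause for every unit assignment. We now bound what can be achieved with fewer reused clauses.

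**Theorem 4** *Let $\varphi$ be a product formula of type $(n_1,\ldots,n_d)$, with all $n_i$ positive. Suppose that it has a Q-resolution refutation with $S$ steps, in which at most $r$ derived clauses are used more than once. Then*
$$S+1\ge\prod_i(n_i-r_i+1)$$
*for some integers $0\le r_i\le n_i$ with $\sum_i r_i\le r$. In particular, for type $(1,\ldots,1)$ we have $S\ge2^{d-r}-1$.*

**Proof.** Discard the clauses that do not contribute to the empty clause. Every input clause has at most one positive existential literal, and resolution preserves this property. Call a clause *negative* if it has none. A negative resolvent has exactly one negative antecedent, and any other resolvent has none. The negative clauses therefore form a single path ending in the empty clause, and none of them is reused.

Hence each reused derived clause has a positive existential literal. Set these variables true, and let $r_i$ of them belong to $X_i$. The reused clauses become TRUE, and each use of one can be replaced by a childless inference. Take a separate copy of an input clause for each of its uses. We obtain a clausal tree refutation of the restricted formula, of size at most $S+1$.

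Setting $x_{i,j}$ true deletes the clause $B_{i,j-1}\cup D_{i+1}$ and all occurrences of $\bar x_{i,j}$. After renumbering, this is a product formula with $n_i$ decreased by one. The restricted formula thus has type $(n_1-r_1,\ldots,n_d-r_d)$, and Lemma 4 applies. □

For type $(1,\ldots,1)$, a refutation of polynomial size must therefore reuse $d-O(\log d)$ derived clauses, although the search makes only $d$ assignments.

## 5. Blocked Resolutions and Learning

There is another way to avoid the product. A *long-distance* step performs a blocked resolution directly and keeps both signs of the blocking variables, until $min$ removes them. The resulting lines lie outside the calculi of Section 4. In this section we show that this shortcut can lose clauses that are essential to the rest of the search.

A *learning run* extends its assignment by the rules of *Q-DLL*, applied to the input and the learned clauses. At a conflict, the contradictory clause becomes the working clause. The analysis repeatedly selects the most recently assigned unit literal whose complement is in the working clause, and resolves with its reason. The run refutes the formula when it derives the empty clause. We compare two kinds of runs.

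- In a *UIP run*, blocked steps are handled by *Rec-C-Resolve*. The *decision level* of a literal is the number of splits up to and including it. The analysis stops when a single literal of the working clause has the highest decision level, this level is positive, the literal is existential, and the clause has no unassigned universal literal to its left. The clause is learned and kept, and the search returns to the next highest level in it. This is the unique implication point scheme of Giunchiglia et al. (2006, Section 5.1).

- In a *long-distance run*, blocked steps are performed directly. Any of the working clauses may be learned, and learned clauses may be forgotten. After a conflict the search may return to any prefix of the assignment, including the empty one. The monotone rule is optional. These runs include the refutations of the standard QCDCL proof system of Beyersdorff and Böhm (2023).

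Let $H$ be an unsatisfiable set of nonempty propositional clauses over the variables $Z$. The QBF $\theta(H)$ has the prefix
$$\exists Z\ \forall w\ \exists v\ \forall w'\ \exists e,a,c,p,g\ \forall y\ \exists b,f,h_w,h_{w'},h_y$$
and the clauses of Table 2.

| | | | |
|---|---|---|---|
| (c0) | $C\cup\{e\}$ for $C\in H$ | (c5) | $\{\bar a,p,y,\bar f\}$ |
| (c1) | $\{f\}$ | (c6) | $\{\bar a,\bar p,\pm g,\bar y,\bar b\}$ |
| (c2) | $\{\bar e,c\}$ | (c7) | $\{e,a\}$ |
| (c3) | $\{\bar c,b\}$ | (c8) | $\{e,c,\pm g\}$ |
| (c4) | $\{\bar e,\pm v,a,\bar y,\bar b\}$ | (c9) | $\{u,h_u\},\{\bar u,\bar h_u\}$ for $u\in\{w,w',y\}$ |

Table 2: The matrix of $\theta(H)$. An entry containing $\pm$ stands for two clauses.

The intended refutation assigns $\bar e;a;\bar c$ and reaches a conflict in (c8). To propagate $\bar c$, it needs a learned clause linking $a$ and $c$. *Rec-C-Resolve* produces one, because it replaces $\bar b$ by $\bar c$ while $\bar a$ is still present. Long-distance analysis removes $\bar a$ first. The clauses (c9) keep the universal variables from becoming monotone.

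**Lemma 5** *If a long-distance run refutes $\theta(H)$ with $S$ resolution steps, then $H$ has a propositional resolution refutation with at most $S$ steps.*

The proof is a case analysis, given in the appendix.

**Theorem 5** *Every UIP run refutes $\theta(H)$ with three conflicts and $O(|Z|)$ assignments and resolution steps. Consequently, there are QBFs with $O(n)$ literal occurrences that every UIP run refutes with three conflicts, while every long-distance run needs $2^{\Omega(n)}$ steps.*

**Proof.** The run first assigns $f$. It then assigns only variables of $Z$, until some clause of $H$ is falsified. This happens at a split, say of level $\ell\ge1$, and $e,c,b$ are propagated in this order. All the clauses (c0) are now satisfied. The run assigns the rest of $Z$, then $w$ and $h_w$, and splits on $v$. Either value of $v$ propagates $a$, then $p$, and then a literal on $g$, which makes one of (c6) contradictory.

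Resolving the two clauses (c6) gives $\{\bar a,\bar p,\bar y,\bar b\}$. The resolution with (c5) is blocked by $y$. *Rec-C-Resolve* uses (c3) to obtain $\{\bar a,\bar p,\bar c\}$, and returns
$$K_1=\{\bar a,\bar c,y,\bar f\}.$$
This is the first working clause with a single literal at the highest level. It is learned, and the search returns to level $\ell$.

Now $K_1$ propagates $\bar a$. One clause of (c4) propagates a literal on $v$, and the other becomes contradictory. Their resolvent is $\{\bar e,a,\bar y,\bar b\}$. Its resolution with $K_1$ is blocked, and *Rec-C-Resolve* returns $\{\bar e,\bar c,y,\bar f\}$. One more step, with (c2), gives
$$K_2=\{\bar e,y,\bar f\}.$$
This clause is learned, and the search returns to level $0$.

Lemma 3 applies to the literals $f,\bar e,a,\bar c,g$ and the clauses (c1), $K_2$, (c7), $K_1$, (c8). Hence the third conflict occurs at level $0$, and its analysis ends with the empty clause. No step of this last analysis is blocked, since $b$ is unassigned and so no clause containing $\bar y$ takes part. This proves the first statement.

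Urquhart (1987) constructed unsatisfiable sets of clauses with $O(n)$ literal occurrences whose resolution refutations all have $2^{\Omega(n)}$ steps. Taking these for $H$ and applying Lemma 5 proves the second statement. □

Neither kind of run ever assigns $y$, so neither ever satisfies the matrix. Adding term learning therefore does not change Theorem 5.

## 6. Conclusions and Related Work

The correspondence of Giunchiglia et al. (2006) turns a search tree into a tree-like refutation whose size is a product over the existential blocks. We have shown that no construction can improve on this product in the worst case. The gap is already present without splits, and on the hardest instances Q-resolution can close it only by reusing a clause for almost every unit assignment. Lower bounds for tree-like Q-resolution thus transfer to *Q-DLL* with a $d$-th root, and with unbounded alternation even an exponential bound need not imply hardness.

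The closest earlier result is the exponential example of Van Gelder (2012) for the traditional derivation of a learned clause. Lonsing, Egly, and Van Gelder (2013) avoid that behavior by deriving and reusing clauses in the order of propagation. Theorems 2 and 4 show that such reuse is necessary in Q-resolution. Separations between general and tree-like Q-resolution were known, for instance from Janota and Marques-Silva (2015), who also separated Q-resolution from $\forall$Exp+Res. Games for proving tree-like lower bounds were developed by Chen (2017) and by Beyersdorff, Chew, and Sreenivasaiah (2019). To our knowledge, the separation by unit propagation alone and the exact bound are new. For bounded alternation, $\forall$Exp+Res polynomially simulates Q-resolution (Beyersdorff, Chew, Clymo, & Mahajan, 2019). Theorem 2 shows that the degree of any such simulation must grow linearly with $d$, even for formulas decided by unit propagation.

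Items 1 and 3 of Lemma 2 build on the idea of counting forced universal responses (Janota & Marques-Silva, 2015; Beyersdorff & Blinkhorn, 2020). That a clause or an inequality has a single best response underlies the notion of capacity of Beyersdorff, Blinkhorn, and Hinde (2019). Treating propositional inference as free follows Chen (2017) and Beyersdorff, Hinde, and Pich (2020). Counting responses gives only a factor of two for a block with one variable, which is why Theorem 3 needs the interval argument of item 2.

As for learning, Giunchiglia et al. (2006) expected their method and that of Zhang and Malik (2002) to differ mainly in implementation. Long-distance resolution was later found to be exponentially stronger than Q-resolution (Egly, Lonsing, & Widl, 2013). Beyersdorff and Böhm (2023) gave formulas with polynomial long-distance runs and only exponential Q-resolution refutations. Theorem 5 supplies the opposite separation, so the two learning methods are incomparable. Our use of the prefix to confine a solver to a hard propositional formula follows their Trapdoor formulas. The theorem concerns the learning procedure and depends on its order of splitting and analysis. It gives no lower bound for the long-distance calculus, which contains Q-resolution.

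## Appendix A. Proof of Lemma 5

We describe the clauses that a long-distance run can derive, then the assignments it can build, and finally we extract a refutation of $H$.

The *core* of a clause is its set of literals on $e,a,c,p,g,b$. Consider clauses without complementary existential literals whose other literals are $\bar f$ or are on $Z\cup\{v,y\}$, and which contain $y$ whenever they contain $\bar f$. Such a clause is *regular* if it has one of the following types.

- **I.** It contains $\bar b$, $\bar y$, and at least one of $\bar e,\bar a,\bar p$. It contains neither $e$ nor $c$.
- **II.** Its core is $\{\bar e\}$ or $\{\bar e,\bar c\}$.
- **III.** Its core is $\emptyset$ or $\{e\}$.
- **IV.** It is (c5) or $\{\bar a,p\}$.

The clauses (c4) and (c6) have type I, and the clauses (c0) have type III. We prove by induction over the run that every derived clause is regular.

**Assignments.** Assume that all clauses learned so far are regular. We claim that the current assignment has the following properties.

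1. The variables $w',y,h_{w'},h_y$ are unassigned, and neither $b$ nor $f$ is false.
2. Core variables are assigned only as units, and $e$ is the first of them to be assigned.
3. If $e$ is false, then $c,g,b$ are unassigned, and neither $a$ nor $p$ is false.
4. If $e$ is true, then $a,p,g$ are assigned only after $b$.

These properties pass to prefixes, so it suffices to check each extension.

Consider first a unit assignment. A clause containing $\bar b$ or $\bar f$ also contains an unassigned literal on $y$, so it cannot propagate $\bar b$ or $\bar f$. Similarly, $h_u$ cannot be propagated before $u$ is assigned. This gives property 1. The only cores with a single literal are $\{e\}$ and $\{\bar e\}$, which gives property 2.

If $e$ is false, the unsatisfied clauses that mention $c$, $g$ or $b$ are (c3), (c8), or of type I. The first two have two unassigned existential literals, and the last contain the unassigned literal $\bar b$. None of them can propagate. The other clauses mentioning $a$ or $p$ are (c7) and those of type IV, and they can only make these variables true. This gives property 3. If $e$ is true, the first of $a,p,g$ to be assigned must have a reason of type I, which gives property 4.

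Now consider a split or a monotone assignment. No input clause is unit or contradictory, so $f$ is true. We check that some variable of $Z\cup\{v\}$ is unassigned, and that each unassigned core variable occurs with both signs in unsatisfied input clauses.

- Suppose that $e$ is unassigned. By (c0), no clause of $H$ is falsified, so $Z$ is not fully assigned. The clauses (c2), (c3) and (c5)–(c8) supply both signs.
- Suppose that $e$ is false. Again $Z$ is not fully assigned. By (c7) and (c5), $a$ and $p$ are true. The clauses (c3), (c6) and (c8) supply both signs of $c,g,b$.
- Suppose that $e$ is true. Then $c$ and $b$ are true. By (c5) and (c6), $a$ is not true. By (c4), both $v$ and $a$ are therefore unassigned, and by (c5), $p$ is not false. The clauses (c4) and at least one of (c6) are unsatisfied. So is (c5) if $p$ is unassigned, and so are both of (c6) if $g$ is unassigned.

Thus a split can only be on a variable to the left of $w'$, and no core variable is monotone. By (c9), none of $w',y,h_{w'},h_y$ is monotone. This proves the claim. Moreover, $h_w$ is assigned only as a unit after $w$, and then both of its clauses are satisfied. Hence (c9) takes no part in any analysis.

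**Analysis when $e$ is not true.** The only core literals that can be false are $e,\bar a,\bar p$. So a contradictory clause has type III, as does the reason for any literal on $Z\cup\{v\}$. The reason for $\bar e$ has core $\{\bar e\}$, and the reason for $f$ is (c1). Every working clause therefore has type III.

**Analysis when $e$ is true.** The contradictory clause is regular or is (c2). A clause containing $e$ can take part only as the reason for $e$. We distinguish cases by the pivot.

- *Pivot $f$.* The reason is (c1), and the type is unchanged.
- *Pivot in $Z\cup\{v\}$.* Both antecedents have type I, II or III, and the new core is the union of their cores. The resolvent has type I if an antecedent does, otherwise type II if an antecedent does, and otherwise type III.
- *Pivot $a$, $p$ or $g$.* The antecedents have type I or IV, and at least one has type I. The one containing the pivot positively also contains one of $\bar e,\bar a,\bar p$, and this literal survives. The resolvent has type I.
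- *Pivot $b$.* The working clause has type I and the reason is (c3). By properties 2 and 4 and the order of analysis, the working clause has no literal on $a,p,g$. It therefore contains $\bar e$, and the resolvent has type II.
- *Pivot $c$.* One antecedent is (c2). The other is not (c3), since $b$ is not false. It has type I or II, and the resolvent has the same type.
- *Pivot $e$.* By property 2 and the order of analysis, the working clause has core $\{\bar e\}$. The reason has type III, and so does the resolvent.

In all cases, $min$ removes no literal on $y$ while $\bar b$ or $\bar f$ remains. Thus every derived clause is regular.

**Extracting the refutation.** The cases above show that a derived clause of type III has an antecedent of type III. If the pivot is in $Z$, both antecedents have type III.

To each clause $K$ of type III we attach a clause $K^*\subseteq K$ over $Z$, derived from $H$. For $K=C\cup\{e\}$ in (c0), take $K^*=C$. If the pivot is outside $Z$, inherit the clause attached to an antecedent of type III. If the pivot is in $Z$, resolve the two attached clauses when both contain it, and otherwise inherit one that does not. Each step of the run causes at most one propositional step. The empty clause has type III, and the clause attached to it is empty. □
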